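# A Short Proof for Dynamic Non-Bayesian Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays a repeated game against Nature. He does not know his payoff function, and he has no probabilistic model of the way in which states are chosen. Monderer and Tennenholtz (1997) showed that under perfect monitoring he can nevertheless attain the competitive ratio in almost all stages, with high probability, after polynomially many stages. We give a short proof of this theorem whose only probabilistic tool is one application of Markov's inequality. The idea is to weight each failure by the probability with which the agent explores at that stage: the total weight, over the whole infinite play, then has bounded expectation. The proof treats an adaptive Nature directly, and it yields one strategy that serves for all levels of accuracy. We also show that a short variant of the argument recovers the explicit rate of the original proof.

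## 1. Introduction

An agent must often act before he knows what his actions are worth. Consider a courier who picks a route every morning, before the day's weather is known. In the evening he knows the weather and his earnings, but not what the other routes would have earned. If he had the full table of earnings, he could pick a route that secures, in every weather, the largest possible fraction of the best earnings in that weather. This is the *competitive ratio* criterion. Lacking the table, he would like to secure that fraction on almost all days, without assuming anything about the weather.

The main theorem of Monderer and Tennenholtz (1997, Theorem 3.1) says that this can be done, and efficiently. Their agent occasionally explores, and otherwise acts on what he has seen. Their proof first reduces the problem to fixed sequences of states. It then controls the number of explorations by Chernoff bounds summed over all horizons, conditions on the resulting event, and estimates the remaining failures separately for each action and state. In this paper we replace all of these steps by one inequality about a single stage, which we sum over time.

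Section 2 recalls the model. Section 3 contains the complete proof of the theorem. Section 4, which the theorem does not need, lowers the degree of the polynomial and obtains a bound at least as good as the original one. Section 5 discusses related work and the origin of the ideas we use.

## 2. Preliminaries

We use the model of Monderer and Tennenholtz (1997). A *dynamic decision problem* is a pair $\langle A,S\rangle$ of nonempty finite sets of *actions* and *states*. Put $n=\max(|A|,|S|)$. A payoff function $u:A\times S\to(0,\infty)$ is fixed and hidden from the agent. Define

$$c(a,s)=\frac{\max_{b\in A}u(b,s)}{u(a,s)},\qquad CR=\min_{a\in A}\max_{s\in S}c(a,s).$$

The number $CR$ is the *competitive ratio*.

At each stage $t=1,2,\ldots$ the agent chooses an action $A_t$ and Nature simultaneously chooses a state $S_t$. Under *perfect monitoring* the agent is then told $S_t$ and $u(A_t,S_t)$. A strategy $F$ of the agent maps each finite history of his actions and observations to a distribution on $A$. A strategy $G$ of Nature, which may depend on $u$, maps each finite history of actions and states to a distribution on $S$. Given the first $t-1$ stages, $A_t$ and $S_t$ are drawn independently from these two distributions.

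We write $P$ and $E$ for the probability and expectation induced by $F$, $G$ and $u$. We write $P_t$ and $E_t$ when we condition on the first $t-1$ stages *and on* $S_t$. By the independence just mentioned, the distribution of $A_t$ under $P_t$ is the one prescribed by $F$.

Stage $t$ is a *success* if $c(A_t,S_t)\le CR$, and a *failure* otherwise. Let $N_T$ be the number of successes in the first $T$ stages. For $\delta>0$, the strategy $F$ is *$\delta$-optimal* if there is an integer $K$ such that, for all $u$ and $G$,

$$P\big(N_T\ge(1-\delta)T\ \text{ for every }T\ge K\big)\ge1-\delta.\tag{1}$$

It is *optimal* if it is $\delta$-optimal for every $\delta>0$.

## 3. Perfect Monitoring

The idea is as follows. The agent plays as if the only states were those whose payoffs he has seen in full, except that he explores with a small probability. If Nature picks such a state, the agent can fail only by exploring. If Nature picks any other state, exploring may reveal a new entry of the payoff table, and there are at most $n^2$ entries to reveal.

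**Theorem 3.1** (Monderer & Tennenholtz, 1997)**:** *In every dynamic decision problem with perfect monitoring, and for every $\delta>0$, the agent has a $\delta$-optimal strategy for which $K$ in (1) is polynomial in $\max(n,\frac1\delta)$.*

**Proof:** Call a state $s$ *known* at stage $t$ if every pair $(a,s)$, $a\in A$, occurred before stage $t$. For a known state $s$ the agent can compute $c(\cdot,s)$. Let $g_t$ be the first action, in some fixed order, that minimizes $\max_{s\text{ known}}c(a,s)$; if no state is known, let it be the first action. Restricting the maximum to the known states cannot increase the minmax value, so

$$c(g_t,s)\le CR\quad\text{for every known }s.$$

The strategy $F$ is this: *at stage $t$, choose an action uniformly at random with probability $\varepsilon_t=t^{-2/3}$, and choose $g_t$ otherwise.*

Fix $u$ and $G$. Let $Y_t$ be the indicator that stage $t$ is a failure. Let $D_t$ be the indicator that the pair $(A_t,S_t)$ has not occurred before, so that $\sum_t D_t\le n^2$. In a known state the action $g_t$ succeeds. In any other state some action is still untried, and every action has probability at least $\varepsilon_t/n$. Thus

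$$E_tY_t\le\varepsilon_t\ \text{ if }S_t\text{ is known},\qquad E_tD_t\ge\frac{\varepsilon_t}{n}\ \text{ if it is not}.\tag{2}$$

Since $Y_t\le1$ and $D_t\ge0$, in both cases

$$\varepsilon_t\,E_tY_t\le\varepsilon_t^2+n\,E_tD_t.\tag{3}$$

Let $W=\sum_{t\ge1}\varepsilon_tY_t$. Taking expectations in (3) and summing over $t$ gives

$$EW\le\sum_{t\ge1}t^{-4/3}+n^3\le4+n^3.$$

By Markov's inequality, $W\le(n^3+4)/\delta$ with probability at least $1-\delta$. Let $K=\lceil(n^3+4)^3/\delta^6\rceil$. As $\varepsilon_t$ is decreasing, on this event we have, for every $T\ge K$,

$$T-N_T=\sum_{t=1}^TY_t\le\frac{W}{\varepsilon_T}\le\frac{n^3+4}{\delta}\,T^{2/3}\le\delta T.$$

This is (1). □

The proof allows Nature to react to the agent's past actions. The original argument handles such a Nature by an observation, at the end of its Section 2, that it suffices to verify (1) against fixed sequences of states. However, conditioning on the entire sequence of states may change the distribution of the agent's actions. The next example shows that this reduction is not valid for arbitrary strategies, so there is reason to avoid it. The strategy of Monderer and Tennenholtz is not affected, as we verify in Section 4.

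**Example 1:** Let $A=S=\{1,2\}$ and $0<\delta<\frac12$. Let $F'$ play uniformly at random until the first stage $t\ge2$ at which $S_t\ne A_{t-1}$. After that stage it starts the above strategy $F$ afresh.

Choose $m$ with $2^{1-m}\le\delta/2$, and let $K'$ be the constant of Theorem 3.1 for $\delta/2$. Against a fixed sequence of states, the switch occurs by stage $m$ with probability $1-2^{1-m}$. Hence, with probability at least $1-\delta$, we have $T-N_T\le m+\delta T/2\le\delta T$ for all $T\ge\max(m+K',2m/\delta)$. So $F'$ satisfies (1) for every $u$ and every fixed sequence.

Now let Nature choose $S_t=A_{t-1}$ for $t\ge2$, and let $u(1,s)=2$ and $u(2,s)=1$ for both states. The agent never switches, and he fails whenever he plays action 2. Therefore $N_T/T\to\frac12$ almost surely, and $F'$ is not $\delta$-optimal. □

Monderer and Tennenholtz obtain an optimal strategy by concatenating a sequence of $\delta$-optimal ones. Here no further construction is required.

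**Corollary 3.2:** *The strategy $F$ is optimal, and for every $\delta>0$ it satisfies (1) with $K$ polynomial in $\max(n,\frac1\delta)$.*

**Proof:** The definition of $F$ does not involve $\delta$. □

## 4. Rate of Convergence

Theorem 3.1 asks only for a polynomial, and we chose $\varepsilon_t$ to keep the proof short. The original proof gives a value of $K$ of order $n^3\delta^{-2}\ln(2n^2/\delta)$. To recover this rate we keep the exploration probability constant and use (2) in an exponent. Markov's inequality is replaced by its standard maximal form (Ville, 1939): if $(V_T)_{T\ge0}$ is a nonnegative supermartingale with $V_0=1$, then $P(V_T\ge1/\delta\text{ for some }T)\le\delta$.

**Proposition 4.1:** *Let $0<\delta<1$ and $\varepsilon=\delta/8$. Suppose that a strategy satisfies (2) with $\varepsilon_t=\varepsilon$ for all $t$, $u$ and $G$, as the strategy of Section 3 does when $t^{-2/3}$ is replaced by $\varepsilon$. Then it satisfies (1) with*

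$$K=\left\lceil\frac{64\,n\,\big(n^2+\ln\frac1\delta\big)}{3\,\delta^2}\right\rceil.$$

**Proof:** Let $\lambda=\varepsilon/(2n)$. We use (2), together with $e^\lambda-1\le2\lambda$ and $1-e^{-1}\ge\frac12$. If $S_t$ is known, then

$$E_t\,e^{\lambda Y_t-D_t}\le1+\varepsilon(e^\lambda-1)\le e^{2\varepsilon\lambda}.$$

If it is not, then

$$E_t\,e^{\lambda Y_t-D_t}\le e^\lambda\Big(1-(1-e^{-1})\frac\varepsilon n\Big)\le e^\lambda(1-\lambda)\le1.$$

Hence $V_T=\exp\sum_{t=1}^T(\lambda Y_t-D_t-2\varepsilon\lambda)$ is a nonnegative supermartingale with respect to the history of play, and $V_0=1$. With probability at least $1-\delta$ it stays below $1/\delta$ forever. On this event, taking logarithms and using $\sum_tD_t\le n^2$, we get for every $T\ge K$

$$T-N_T\le2\varepsilon T+\frac{n^2+\ln\frac1\delta}{\lambda}=\frac{\delta T}4+\frac{16\,n\,\big(n^2+\ln\frac1\delta\big)}{\delta}\le\delta T.$$

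□

The value of $K$ in the original proof is an integer no smaller than $\frac{32}{3}n^3\delta^{-2}\ln(2n^2/\delta)$. For $n\ge2$ we have $2(n^2+\ln\frac1\delta)\le n^2\ln(2n^2/\delta)$, so our value is no larger. For $n=1$ there are no failures.

The proposition also covers the original strategy. That strategy explores uniformly with probability $\delta/8$, and otherwise chooses an action $a$ that minimizes $\max_sC(a,s)$. Here $C(a,s)=1$ if $u(a,s)$ has not been observed. If it has, $C(a,s)$ is the best payoff observed in state $s$ divided by $u(a,s)$. Thus $C\le c$ everywhere, with equality in the known states. Any minimizing action $a$ therefore satisfies $c(a,s)=C(a,s)\le CR$ for every known $s$, and (2) follows as before.

## 5. Discussion

The closest earlier work is that of Monderer and Tennenholtz (1997), which contains the only previous proof of the theorem of which we are aware. The mixture of uniform exploration with a greedy minmax action is theirs. So is the insight that a greedy action cannot keep failing without the agent learning something.

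Several other ingredients are familiar from learning theory. The division into known and unknown states, with the alternative that the agent either does well or has a chance to learn, comes from the $E^3$ algorithm (Kearns & Singh, 2002) and from R-max (Brafman & Tennenholtz, 2002). The latter also treats repeated games, but its guarantee concerns the average payoff rather than the fraction of stages in which the competitive ratio is attained. Decreasing exploration probabilities are standard in bandit problems (e.g., Auer, Cesa-Bianchi, & Fischer, 2002).

Balancing the cost of random exploration against a bounded number of discoveries is the method of *apple tasting* (Helmbold, Littlestone, & Long, 2000; see also Raman, Subedi, Raman, & Tewari, 2023). Indeed, summing (3) with a constant $\varepsilon$ gives $E(T-N_T)\le\varepsilon T+n^3/\varepsilon$, which is a bound of their type. Such a bound concerns one horizon, whereas (1) concerns all horizons $T\ge K$ at once. Our contribution is to observe that if the exploration probabilities are square summable and also serve as weights, then one expectation controls all horizons. The passage from a weighted series to averages is the easy, nonnegative case of Kronecker's lemma, familiar from Kolmogorov's proof of the strong law of large numbers. The exponential supermartingale of Section 4 is likewise a standard device (e.g., Freedman, 1975).

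Finally, our proofs use only two properties of $c$: its values can be compared, and $c(\cdot,s)$ is determined by the payoffs in state $s$. Theorem 3.1 and Proposition 4.1 therefore hold, with the same proofs, for minmax regret and for the qualitative competitive ratio of Monderer and Tennenholtz (1997, Section 6), with regret levels in any totally pre-ordered set. Moreover, to play $F$ the agent needs to know neither $S$ nor a bound on its size.
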